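# A Short Proof of the FPTAS for Single-Item Stochastic Inventory Control with Discrete Demand

Claude

*Autonomous unpublished manuscript*

**Abstract**

Halman, Klabjan, Mostagir, Orlin and Simchi-Levi gave a fully polynomial time approximation scheme for finite-horizon single-item inventory control. Their model has independent, explicitly listed discrete demands and nonnegative convex integer-valued costs, with nondecreasing procurement costs. We give a short, self-contained proof of their theorem. The algorithm fixes a geometric grid of slopes in advance and computes one number for each period and each slope. Its analysis rests on one observation: a lower bound on a nonnegative function remains valid when multiplied by a number between 0 and 1. The output is a $(1+\epsilon)$-optimal policy together with a lower bound that certifies it.

## 1 Introduction

In single-item stochastic inventory control, a planner orders stock in each of $T$ periods before seeing that period's demand. The planner pays a convex nondecreasing procurement cost and a convex holding/backlogging cost, and wants to minimize the expected total. Demands are independent, with known finite distributions. Halman et al. [HKM+09] showed that the problem is #P-hard. Their main result (Theorem 6.7 there) is that it has a fully polynomial time approximation scheme (FPTAS). This is a deterministic algorithm that, given an instance with optimal value $z^*$ and $0<\epsilon<1$, returns a number $\mathcal A$ with

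$$z^*\le \mathcal A\le(1+\epsilon)z^* \tag{1}$$

in time polynomial in the input size and $1/\epsilon$. We reprove this theorem in the same model, with integer-valued cost oracles, and exhibit a policy of expected cost at most $\mathcal A$.

The original proof stores each value function at a small set of inventory levels, called a $K$-approximation set. That set depends on the function. To build it, one proves that the dynamic programming step preserves convexity, locates a minimizer, and searches for breakpoints on both sides of it. Every probe of this search runs a second search, over order quantities. The function is also rounded to restore integrality, and a convex hull is then taken to restore convexity. A calculus of approximation functions tracks the errors.

We store lines with prescribed slopes instead. Suppose that a line $\ell$ lies below a function $f\ge0$ and touches it at $I$. For $1/K\le\theta\le1$, the line $\theta\ell$ also lies below $f$, and its value at $I$ is at least $f(I)/K$. So, at the price of a factor $K$, slopes can be confined to a geometric grid that depends only on their range and precision. The algorithm becomes a single recurrence over the grid slopes $s$:

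$$a_t(s)=\min_x\{c_t(x)+sx\}+\min_z\{E[(h_t+V_{t+1})(z-D_t)]-sz\},\qquad V_t(I)=\max_s\{a_t(s)+sI\}.$$

Here $c_t$, $h_t$ and $D_t$ are the procurement cost, holding cost and demand in period $t$, and $V_t$ approximates the value function.

This removes most of the earlier construction. There are no breakpoints to select. The two minimizations are independent, so no search is nested in another. A maximum of lines is convex, so no convex hull is needed. Nothing is interpolated, so no function value has to be rounded. The error analysis consists of a one-period estimate (Lemma 4.3) and a telescoping sum (Lemma 5.2), and it never refers to the exact value functions.

Sections 2 and 3 fix the notation and the model. Section 4 proves the one-period estimate, and Section 5 gives the FPTAS. Section 6 treats rational costs when holding costs are nondecreasing on nonnegative inventory levels. We first discuss related work.

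### Literature review

The technique of $K$-approximation sets was developed into a framework for convex and monotone dynamic programs in [HKL+14], and the monotone case was simplified in [AH21]. For the convex case, [HNO15] gives a faster scheme that uses slope information to select the stored points. Vector actions are treated in [HN19], where a scaling step controls the size of the numbers. All of these schemes construct a set of states adapted to each value function. Cheung and Simchi-Levi [CS19] sparsify the derivatives of the cost-to-go in a randomized, sampling-based scheme for capacitated inventory control.

Our ingredients have precedents. The number $-a_t(s)$ is a convex conjugate, and the use of conjugates to turn a dynamic programming minimization into a sum goes back to Bellman and Karush [BK62]. The closest algorithms to ours are the conjugate dynamic programs of [KM20] and of the classical part of [SNSW20]. They run essentially the same recurrence on a finite set of slopes, and prove additive error bounds in terms of the mesh of that set. Approximating a cost-to-go from below by lines is the basis of stochastic dual dynamic programming [PP91]. Geometric grids of weights are used to approximate convex Pareto curves in [DY08], and tangents at geometrically spaced points are used for concave costs in [MS12].

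The multiplier in Lemma 4.3 is a one-dimensional case of discrete Fenchel duality [Mur03], which we prove directly. The telescoping sum is the usual verification argument of dynamic programming. The denominators $M_t$ and the choice of $K$ come from [HKM+09]. Our contribution is the observation that, on a fixed geometric grid, the conjugate recurrence has a small *relative* error and is therefore already an FPTAS. We know of no earlier proof along these lines. None of the cited results is needed for our proof.

## 2 Notation

We write $\mathbb Z_+$ and $\mathbb R_+$ for the nonnegative integers and reals, and $[A,B]$ for the set of *integers* from $A$ to $B$. The *slopes* of a function $f$ on an integer interval are the differences $\Delta f(u)=f(u+1)-f(u)$. We call $f$ *convex* if its slopes are nondecreasing.

A point $u$ minimizes a convex $f$ if and only if $\Delta f(u-1)\le0\le\Delta f(u)$, where a condition that involves a point outside the domain is dropped. Hence binary search finds a minimizer on $[A,B]$ with $O(\log(B-A+2))$ evaluations.

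## 3 Problem statement

The initial inventory is $I_1=0$. In period $t=1,\dots,T$ we order $x_t$ units, which arrive at once. The demand $D_t$ is then revealed, the inventory becomes

$$I_{t+1}=I_t+x_t-D_t,$$

and we pay $c_t(x_t)+h_t(I_{t+1})$. Negative inventory means backlog.

The demands are independent. The input lists the values $d_{t,1}<\dots<d_{t,n_t}$ of $D_t$ with positive integer weights $q_{t,j}$. The value $d_{t,j}$ has probability $q_{t,j}/Q_t$, where $Q_t=\sum_jq_{t,j}$. Put

$$n^*=\max_t n_t,\qquad D^*=\sum_{t=1}^Td_{t,n_t},\qquad M_t=Q_tQ_{t+1}\cdots Q_T,\qquad M_{T+1}=1.$$

**Assumption 3.1.** *Demands and orders lie in $\mathbb Z_+$.*

**Assumption 3.2.** *Each $c_t:\mathbb Z_+\to\mathbb Z_+$ is convex and nondecreasing.*

**Assumption 3.3.** *Each $h_t:\mathbb Z\to\mathbb Z_+$ is convex.*

**Assumption 3.4.** *The functions $c_t$ and $h_t$ are given by oracles that run in time polynomial in the input size and the length of the argument.*

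These are the assumptions of [HKM+09], with the integrality of the costs made explicit. (It is used there in Proposition 6.2.)

A *policy* $\pi$ chooses each $x_t$ as a function of $D_1,\dots,D_{t-1}$. Let $\mathrm{cost}(\pi)$ be its expected total cost, and let $z^*=\inf_\pi\mathrm{cost}(\pi)$. The policy we construct looks only at $t$ and $I_t$, so the result also holds if $z^*$ is defined over such policies.

## 4 Slope grids and lower approximations

**Definition 4.1.** *Let $K>1$ and let $L,M$ be positive integers. Set $u_0=0$ and $u_{i+1}=\lfloor Ku_i\rfloor+1$. The* slope grid *is*
$$S(K,L,M)=\{\pm u_i/M \;:\; u_i\le LM\}.$$

**Proposition 4.2.** *The grid has at most $3+2\log_K(LM)$ elements. If $\sigma$ is a multiple of $1/M$ and $|\sigma|\le L$, then $\theta\sigma$ lies in the grid for some $\theta$ with $1/K\le\theta\le1$.*

*Proof.* The first claim holds because $u_i\ge K^{i-1}$ for $i\ge1$. For the second, choose $i$ with $u_i\le M|\sigma|<u_{i+1}$. Since $M|\sigma|$ is an integer, it is at most $Ku_i$. Take $\theta=u_i/(M|\sigma|)$, or $\theta=1$ if $\sigma=0$. ∎

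In the next lemma, $c$ stands for the cost of an order and $y$ for all the costs that follow it.

**Lemma 4.3.** *Let $U$ be a positive integer. Let $c:[0,2U]\to\mathbb R_+$ and $y:[-U,U]\to\mathbb R_+$ be convex functions whose values are multiples of $1/M$. Suppose that $c$ is nondecreasing and $|\Delta y|\le L$. With $S=S(K,L,M)$, define*

$$a(s)=\min_{x\in[0,2U]}\{c(x)+sx\}+\min_{z\in[-U,U]}\{y(z)-sz\},\qquad V(I)=\max_{s\in S}\{a(s)+sI\}.$$

*Then for every integer $I$ with $-U<I\le U$,*

$$V(I)\ \le\ \min_{x\in[0,U-I]}\{c(x)+y(I+x)\}\ \le\ K\,V(I).$$

*Proof.* Let $x$ attain the middle minimum, and put $z=I+x$ and $F=c(x)+y(z)$. By definition,

$$a(s)+sI=\min_{x'\in[0,2U],\ z'\in[-U,U]}\{c(x')+y(z')+s(I+x'-z')\}. \tag{2}$$

Taking $(x',z')=(x,z)$ gives $V(I)\le F$.

For the other inequality, let
$$\sigma=\max\{\Delta y(z-1),\,-\Delta c(x)\}.$$
This is a multiple of $1/M$, and $|\sigma|\le L$ because $|\Delta y|\le L$ and $\Delta c\ge0$. We compare the two terms of the maximum with the neighbouring slopes.

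- If $z<U$, both terms are at most $\Delta y(z)$: the first by convexity, the second because the order $x+1$ is no better than $x$.
- If $x>0$, both terms are at most $-\Delta c(x-1)$: the second by convexity, the first because the order $x-1$ is no better than $x$.

Thus $\Delta y(z-1)\le\sigma\le\Delta y(z)$ and $\Delta c(x-1)\le-\sigma\le\Delta c(x)$, wherever these slopes are defined. So $z$ minimizes $y(z')-\sigma z'$ and $x$ minimizes $c(x')+\sigma x'$. Adding the two, we get for all $x',z'$

$$c(x')+y(z')+\sigma(I+x'-z')\ \ge\ F. \tag{3}$$

Choose $\theta$ by Proposition 4.2, so that $s=\theta\sigma\in S$. Since $c,y\ge0$ and $1/K\le\theta\le1$,

$$c(x')+y(z')+s(I+x'-z')\ \ge\ \theta\,\bigl[c(x')+y(z')+\sigma(I+x'-z')\bigr]\ \ge\ F/K.$$

By (2), $V(I)\ge a(s)+sI\ge F/K$. ∎

## 5 An FPTAS

### 5.1 Preliminaries

Let

$$U=1+D^*+\max_th_t(0),\qquad H=1+\max_t\max\{h_t(-2U),\,h_t(U)\}.$$

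By Assumption 3.4, both numbers have polynomial length. On $[-2U,U]$ convexity gives $0\le h_t\le H$, so the slopes of $h_t$ there are at most $H$ in absolute value. The term $\max_th_t(0)$ allows for holding costs that are minimized at a large positive inventory level.

Call a policy *bounded* if $I_t+x_t\le U$ always holds. Under a bounded policy, $-U<-D^*\le I_t\le U$ for all $t$.

**Proposition 5.1.** *For every policy there is a bounded policy that costs no more.*

*Proof.* First, $h_t$ is nondecreasing from the point $h_t(0)$ on. Indeed, if $\Delta h_t(m)<0$ for some $m\ge0$, then convexity and integrality give $0\le h_t(m+1)\le h_t(0)-(m+1)$, so $m<h_t(0)$.

Now replace the cumulative order $X_t=x_1+\dots+x_t$ of the given policy by $\min\{X_t,U\}$, for every $t$. The new policy is bounded. No order grows, so no procurement cost grows. The inventory at the end of period $t$ either stays the same or drops to a level that is still at least $U-D^*>h_t(0)$. So no holding cost grows either. ∎

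### 5.2 Algorithm

Decreasing $\epsilon$ by at most a factor of two, we may assume that $1/\epsilon$ is an integer.

> **Algorithm 1.**
>
> 1. Set $K:=1+\frac{\epsilon}{2T}$ and $V_{T+1}:\equiv0$.
> 2. For $t:=T$ down to $1$, and for each $s\in S_t:=S(K,(T-t+1)H,M_t)$, compute and store
> $$a_t(s):=\min_{x\in[0,2U]}\{c_t(x)+sx\}+\min_{z\in[-U,U]}\{y_t(z)-sz\}.$$
> The functions $y_t$ and $V_t$ are evaluated on demand from the stored numbers:
> $$y_t(z):=\sum_{j=1}^{n_t}\frac{q_{t,j}}{Q_t}\,(h_t+V_{t+1})(z-d_{t,j}),\qquad V_t(I):=\max_{s\in S_t}\{a_t(s)+sI\}\quad(I\in\mathbb Z).$$
> 3. Return $\mathcal A:=(1+\epsilon)V_1(0)$ and the following policy $\hat\pi$. In period $t$ with inventory $I$, order the least $x\in[0,U-I]$ that minimizes $c_t(x)+y_t(I+x)$.

### 5.3 Analysis

**Lemma 5.2.** *The output of Algorithm 1 satisfies $V_1(0)\le z^*\le\mathrm{cost}(\hat\pi)\le K^TV_1(0)$.*

*Proof.* Say that a function has property $P_t$ if it is convex and nonnegative, its values are multiples of $1/M_t$, and its slopes are at most $(T-t+1)H$ in absolute value. Clearly $V_{T+1}$ has $P_{T+1}$. If $V_{t+1}$ has $P_{t+1}$, then the formula for $y_t$ shows that $y_t$ has $P_t$ on $[-U,U]$. Then $V_t$ has $P_t$ on $\mathbb Z$, because it is a maximum of lines whose slopes lie in $S_t$ and whose intercepts are multiples of $1/M_t$, and $V_t\ge a_t(0)\ge0$.

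So Lemma 4.3 applies in every period. For $-U<I\le U$ it gives

$$V_t(I)\ \le\ \min_{x\in[0,U-I]}\{c_t(x)+y_t(I+x)\}\ \le\ K\,V_t(I). \tag{4}$$

Fix a bounded policy. Let $\gamma_t\ge0$ be its expected cost in period $t$, and let $v_t=E[V_t(I_t)]$. Then $v_1=V_1(0)$ and $v_{T+1}=0$. Since $D_t$ is independent of $(I_t,x_t)$,

$$E[c_t(x_t)+y_t(I_t+x_t)]=\gamma_t+v_{t+1}.$$

The left inequality in (4) therefore gives $v_t\le\gamma_t+v_{t+1}$. Summing over $t$ yields $V_1(0)\le\sum_t\gamma_t$. By Proposition 5.1, $V_1(0)\le z^*$.

The policy $\hat\pi$ is bounded and attains the minimum in (4). For it, the right inequality gives $\gamma_t+v_{t+1}\le Kv_t$. Dividing by $K^t$ and summing yields $\sum_tK^{-t}\gamma_t\le V_1(0)$. Hence $\mathrm{cost}(\hat\pi)\le K^TV_1(0)$. ∎

**Theorem 5.3.** *Under Assumptions 3.1–3.4, Algorithm 1 is an FPTAS for the single-item stochastic inventory control problem. For every $0<\epsilon<1$ its output satisfies*
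$$z^*\le\mathrm{cost}(\hat\pi)\le\mathcal A\le(1+\epsilon)z^*.$$
*The number $\mathcal A$, and each order of $\hat\pi$, are computed in time polynomial in the input size and $1/\epsilon$.*

*Proof.* Since $K^T\le e^{\epsilon/2}\le1+\epsilon$, the inequalities follow from Lemma 5.2.

By Proposition 4.2, each $S_t$ has at most

$$N=3+2\log_K(THM_1)=O\!\left(\frac T\epsilon\log(2THM_1)\right)$$

elements. This is polynomial, as $\log M_1=\sum_t\log Q_t$. Each $a_t(s)$ takes two binary searches over convex functions, and each order of $\hat\pi$ takes one. An evaluation of $y_t$ takes $O(n^*(t_f+N))$ operations, where $t_f$ is the time for an oracle call. The total is

$$O\bigl(TNn^*(t_f+N)\log(2U)\bigr)$$

operations.

It remains to bound the lengths of the numbers. Each $s\in S_t$ and each $a_t(s)$ is a multiple of $1/M_t$. We have $|s|\le TH$, and so $a_t(s)\ge-3THU$. Taking $x=z=0$ in Step 2 gives

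$$\max_sa_t(s)=V_t(0)\le c_t(0)+y_t(0)\le c_t(0)+H+THU+V_{t+1}(0).$$

Thus $a_t(s)\le\sum_{\tau=1}^T\bigl(c_\tau(0)+H+THU\bigr)$, and all numbers in the computation have polynomial length. ∎

**Remark.** An evaluation of $V_t$ takes only $O(\log N)$ operations if the upper envelope of its lines is first computed by the standard linear scan. The operation count then becomes
$$O\!\left(\frac{T^2n^*}{\epsilon}\log(2U)\log(2THM_1)\,(t_f+\log N)\right).$$
Up to the slightly different range parameters, this is the bound in [HKM+09] with one factor of $\log U$ removed.

## 6 Extension to rational costs

Theorem 5.3 is complete as it stands, and by scaling it covers rational costs with a known common denominator. Arbitrary rational costs need some further hypothesis. For example, take $T=1$, $c_1\equiv0$ and $h_1$ strictly decreasing to $0$. Then $z^*=0$, but every policy has positive cost. The following hypothesis suffices, and it also justifies the restriction of total orders to $D^*$ made in [HKM+09].

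**Proposition 6.1.** *Suppose that the costs in Assumptions 3.2–3.4 take nonnegative rational values, and that each $h_t$ is nondecreasing on $\mathbb Z_+$. Then the problem still has an FPTAS, which also returns a $(1+\epsilon)$-optimal policy.*

*Proof.* Let $\epsilon\le1/2$. Take $U=D^*+1$ and round $H$ up to an integer. Proposition 5.1 holds by the second paragraph of its proof, since a lowered inventory level is still positive.

The polynomial time bound on the oracles supplies a number $\mu>0$ of polynomial length such that every nonzero cost value at an argument in $[-2U,2U]$ is at least $\mu$. Every demand sequence has probability at least $1/M_1$. So a bounded policy costs either $0$ or at least $\eta=\mu/M_1$.

Run Algorithm 1 with $S_t=S(K,(T-t+1)H,R)$, where $R=\lceil4TU/(\epsilon\eta)\rceil$. The proof of Lemma 4.3 used the denominators only to apply Proposition 4.2 to $\sigma$. We now round $\sigma$ toward zero to a multiple of $1/R$ before that step. Since $|I+x'-z'|\le4U$, this lowers the left side of (3) by at most $\epsilon\eta/T$. As $V\ge0$, the conclusion becomes $V(I)\le F\le KV(I)+\epsilon\eta/T$. The sums in Lemma 5.2 then give

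$$V_1(0)\le z^*\le\mathrm{cost}(\hat\pi)\le(1+\epsilon)\bigl(V_1(0)+\epsilon\eta\bigr).$$

If $V_1(0)=0$, the right side is below $\eta$, so $\hat\pi$ costs $0$ and we return $0$. Otherwise $z^*\ge\eta$, and we return the right side, which is at most $(1+\epsilon)^2z^*$. Running the scheme with $\epsilon/3$ in place of $\epsilon$ gives (1).

The grids still have polynomial size, and the bounds on magnitudes in Theorem 5.3 are unchanged. A common denominator for all the $a_t(s)$ is $RM_1$ times the product of the denominators of the polynomially many oracle answers. It has polynomial length. ∎

## 7 Conclusions and Future Research

The FPTAS of [HKM+09] follows from running the conjugate form of dynamic programming on a fixed geometric grid of slopes. Convexity supplies a multiplier for each one-period problem, and nonnegativity allows that multiplier to be rounded toward zero with a small relative loss.

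The rounding step is one-dimensional, since a single factor $\theta$ cannot in general move several coordinates of a multiplier onto a grid at once. Some obstruction is unavoidable: convex dynamic programs with two-dimensional states and oracle costs need not have a polynomial time approximation scheme [HN19]. It would be interesting to identify structured models with vector states for which a small fixed set of multipliers suffices.
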